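# The Value and the Conservatism of Impulse-to-Peak Certificates for Linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on the impulse-to-peak (I2P) norm of a linear partial differential equation (PDE) can be computed from linear partial integral inequalities (LPIs). However, these conditions are only sufficient, and their limit as the degree of the certificate grows has not been identified. In this work, we find this limit for PDEs in one spatial variable that have bounded input and output operators, pass an LPI test for exponential stability, and satisfy a polynomial density condition. It is the least gain of a realization of the impulse response by a contraction semigroup. We then find the sharp order of its ratio to the I2P norm in two settings. For any prescribed finite set of poles in a fixed sector about the negative real axis, of half-angle less than $\pi/2$, the worst ratio is comparable to $\sum_j\sqrt{n_j}$, where $n_j$ counts the poles in the $j$th octave. For the heat and transport equations with polynomial input and output profiles of degree at most $d$, it is comparable to $\sqrt d$. Finally, on a published transport benchmark with norm $1/6$, the LPIs cannot certify a bound below $0.1678$ at any degree.

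## I. Introduction

The impulse-to-peak (I2P) norm measures the largest output excursion caused by a sudden disturbance. For ordinary differential equations (ODEs), it is commonly bounded with an invariant ellipsoid [1], [2]. Thomas, Shivakumar and Mohammadpour Velni [3] extended this method to PDEs through the partial integral equation (PIE) representation [4]. They obtained primal and dual LPIs whose decision variables have polynomial kernels. Related LPIs for other norms followed in [5].

The bounds reported in [3] are very accurate. For a heat equation, the bound agrees with the true norm to four digits. For a transport equation with norm $1/6$, the primal bound is $0.1684$ and the dual bound is $0.1667$. This suggests that any remaining error comes from the finite degree of the certificate. We therefore ask: *what do these LPIs compute when the degree is unrestricted, and how far can it be from the I2P norm of a given PDE?*

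For ODEs, ellipsoidal bounds are known to be conservative. An example of Feron with $n$ widely separated poles loses a factor approaching $2n-1$ [6, Ex. 2]. For the peak of $\|e^{tA}\|$, Li and Zhou [7] recently proved that the worst factor is $2(n-1)$, where $n\ge2$ is the degree of the minimal polynomial. They also characterized the spectra that approach this factor. In discrete time, they gave a spectrum-dependent upper bound and the sharp order $\sqrt{n\min\{n,1+\log(1/\delta)\}}$ over all spectra with stability margin $\delta$. However, a PDE comes with its own spectrum, and these results do not give the order of the loss for each prescribed spectrum. Moreover, polynomial profiles generally produce irrational transfer functions, to which bounds in terms of the order do not apply.

The *key contributions* of this work are:

1. identifying the optimal value of the LPIs, under Assumption 1 below, as a norm of the impulse response (Thm. 1);
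2. determining the worst ratio of this norm to the peak for every finite pole set in a sector, up to constants depending only on the sector (Thm. 2). This also gives the order of the ratio studied in [7] for every real minimal polynomial with roots in that sector (Cor. 2);
3. proving a sharp square-root law in the degree of the profiles for the transport and heat equations of [3] (Thm. 3).

We then revisit the two benchmarks.

## II. Notation and Preliminaries

We use $\xi$ for space and $s$ for the Laplace variable. The Laplace transform of a function or measure $\mu$ is $\hat\mu$. Matrices carry the spectral norm, and $\|h\|_\infty=\sup_{t\ge0}\|h(t)\|$. We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$, and $x\asymp y$ if both $x\lesssim y$ and $y\lesssim x$. Constants are absolute unless stated otherwise.

### A. The Class of Systems

Let $X=\mathbb R^m\times L_2^n[0,1]$, and let $\Pi_4$ be the $*$-algebra of partial integral operators on $X$ with polynomial parameters [3], [4]. It contains all polynomial multipliers and all finite-rank operators with polynomial kernels. We consider PIEs
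$$\partial_t(\mathcal T\mathbf x)=\mathcal A\mathbf x+\mathcal Bw,\qquad z=\mathcal C\mathbf x,$$
where $\mathcal T,\mathcal A\in\Pi_4$, and $\mathcal B:\mathbb R^{n_w}\to X$ and $\mathcal C:X\to\mathbb R^{n_z}$ are bounded.

**Assumption 1.**

(a) $\mathcal T$ is injective, and $A=\mathcal A\mathcal T^{-1}$, with domain $D(A)=\operatorname{ran}\mathcal T$, generates a $C_0$-semigroup $S$ on $X$. Moreover, $\mathcal C=C\mathcal T$ with $C$ bounded.

(b) There exist $\varepsilon>0$ and $\mathcal P_0\in\Pi_4$ with $\mathcal P_0\succeq I$ and $\mathcal A^*\mathcal P_0\mathcal T+\mathcal T^*\mathcal P_0\mathcal A\preceq-\varepsilon\mathcal T^*\mathcal T$.

(c) The polynomial elements of $D(A^*)$ are dense in $D(A^*)$ in the graph norm.

The impulse response is $h(t)=CS(t)\mathcal B$, and the I2P norm is $\|h\|_\infty$.

### B. The Class of Certificates

The two primal LPIs of [3, Thms. 2 and 3] are
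$$\mathcal Q\succeq0,\quad \mathcal B^*\mathcal Q\mathcal B\preceq I,\quad \mathcal A^*\mathcal Q\mathcal T+\mathcal T^*\mathcal Q\mathcal A\preceq0,\quad \mathcal C^*\mathcal C\preceq\gamma^2\mathcal T^*\mathcal Q\mathcal T, \tag{P1}$$
and
$$\begin{gathered}\mathcal T^*\mathcal Q=\mathcal Q^*\mathcal T\succeq0,\qquad \mathcal A^*\mathcal Q+\mathcal Q^*\mathcal A\preceq0,\\ \begin{bmatrix}\gamma^2I&\mathcal C\\ \mathcal C^*&\mathcal Q^*\mathcal T\end{bmatrix}\succeq0,\qquad \begin{bmatrix}\mathcal T^*\mathcal Q&\mathcal Q^*\mathcal B\\ \mathcal B^*\mathcal Q&I\end{bmatrix}\succeq0.\end{gathered}\tag{P2}$$
The dual LPIs (D1) and (D2) result from replacing $(\mathcal T,\mathcal A,\mathcal B,\mathcal C)$ by $(\mathcal T^*,\mathcal A^*,\mathcal C^*,\mathcal B^*)$.

**Definition 1.** The **optimal certified bound** $\gamma_{\rm LPI}$ is the infimum of all $\gamma>0$ for which at least one of these four LPIs has a solution $\mathcal Q\in\Pi_4$, of any degree.

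This definition concerns the operator inequalities themselves. A particular sum-of-squares parameterization can only increase the bound.

### C. The Contractive Realization Norm

**Definition 2.** A **contractive realization** of a matrix-valued function $h$ on $\mathbb R_+$ is a representation $h(t)=C'U(t)B'$, where $U$ is a contraction $C_0$-semigroup on a Hilbert space and $B',C'$ are bounded. Its gain is $\|C'\|\|B'\|$. The infimum of these gains is denoted by $\|h\|_q$.

For real $h$, real and complex Hilbert spaces give the same value. Clearly $\|h\|_\infty\le\|h\|_q$, and $\|h\|_q$ is unchanged by transposition or by rescaling time. Direct sums of realizations with $\|B'\|=\|C'\|$ show that $\|\cdot\|_q$ is countably subadditive.

The ideas behind this norm are classical. For scalar $h$, Sz.-Nagy's dilation theorem [8] identifies it with the Fourier–Stieltjes norm on the half-line. The connection between such factorizations and similarity to a contraction underlies Paulsen's theorem [9]. We need only the standard estimates below. For continuous $h\in L_1\cap L_\infty$, put
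$$F(s)=s\hat h(s),\qquad K(\omega)=\hat h(i\omega)+\hat h(-i\omega)=\frac{F(i\omega)-F(-i\omega)}{i\omega},$$
$$a(r)=\sup_{|u|=1}\Big(r\int_r^{2r}|u^*K(\omega)|^2d\omega\Big)^{1/2}.$$

**Lemma 1.** *(a) For scalar $h$ and any finite measure $\mu$ on $\mathbb R_+$,*
$$\Big|\int h\,d\mu\Big|\le\|h\|_q\,\sup_\omega|\hat\mu(i\omega)|.$$
*(b) For continuous $h\in L_1\cap L_\infty$, we have $\|h\|_q\le\frac1\pi\sum_{j\in\mathbb Z}a(2^j)$. If $h$ is scalar, then also $\|h\|_q\le\frac1{2\pi}\int|K|$.*

*Proof.* Dilating $U$ to a unitary group and applying the spectral theorem gives $\|\int U\,d\mu\|\le\sup|\hat\mu(i\omega)|$. This proves (a).

For (b), note that $K$ is the Fourier transform of $h(|t|)$. If either bound is finite, then $K$ is integrable and $h(t)=\frac1{2\pi}\int Ke^{i\omega t}d\omega$. Realize the part of this integral over $E=\{r\le|\omega|<2r\}$ on $L_2(E,d\omega/2\pi;\mathbb C^{n_w})$. Take $U(t)=e^{i\omega t}$, let $B'v$ be the constant function $v$, and let $C'g=\frac1{2\pi}\int_EKg$. The gain is $a(r)/\pi$, and summing gives the first bound. For the second, work on $L_2(\mathbb R,d\omega/2\pi)$ and split $K$ into two factors of modulus $|K|^{1/2}$. ∎

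We also use van der Corput's lemma [10, Ch. VIII]. If $\phi$ is real and $\phi''$ has no zero on an interval, then on that interval
$$\Big|\int ge^{i\phi}\Big|\lesssim\Big(\sup|g|+\int|g'|\Big)\min\big\{(\inf|\phi'|)^{-1},(\inf|\phi''|)^{-1/2}\big\}.\tag{1}$$

## III. The Value of the Linear PI Inequalities

We first show that the optimal certified bound depends only on the impulse response.

**Theorem 1.** *Under Assumption 1, $\gamma_{\rm LPI}=\|h\|_q$. Moreover, (P1) has a solution in $\Pi_4$ for every $\gamma>\|h\|_q$.*

*Proof.* By Assumption 1(b), $S$ is exponentially stable and is contractive in the norm defined by $\mathcal P_0$. In particular,
$$\|CS(\cdot)\tilde B\|_q\le\|\mathcal P_0\|^{1/2}\|C\|\|\tilde B\|\tag{2}$$
for every bounded input operator $\tilde B$.

*Step 1: feasibility implies $\|h\|_q\le\gamma$.* If $\mathcal Q$ solves (P1), then $\mathcal Q\mathcal T$ solves (P2). Likewise, (D1) implies (D2). It suffices to consider (P2) and (D2).

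Suppose (P2) holds. For $x\in D(A)$, put $Lx=\mathcal Q\mathcal T^{-1}x$ and $V(x)=\langle Lx,x\rangle$. This nonnegative quadratic form is continuous in the graph norm, because $\mathcal T:X\to D(A)$ is a bounded bijection. The constraints give
$$\langle Lx,Ax\rangle\le0,\qquad |Cx|^2\le\gamma^2V(x),\qquad |\langle Lx,\mathcal Bv\rangle|\le V(x)^{1/2}|v|.$$
Hence $V(S(t)x)$ is nonincreasing for $x\in D(A^2)$, and by density for $x\in D(A)$. Thus $S$ induces a contraction $C_0$-semigroup on the Hilbert space obtained by completing $D(A)$ in the seminorm $V^{1/2}$.

Since $\mathcal Bv$ need not lie in $D(A)$, let $B_k=k(k-A)^{-1}\mathcal B$ and $y=B_kv$. Then $y=\mathcal Bv+Ay/k$, so
$$V(y)\le\langle Ly,\mathcal Bv\rangle\le V(y)^{1/2}|v|.$$
Therefore $\|CS(\cdot)B_k\|_q\le\gamma$. Since $B_k\to\mathcal B$ as $k\to\infty$, Eq. (2) gives $\|h\|_q\le\gamma$.

Suppose instead that (D2) holds, and put $W=\mathcal T\mathcal Q\succeq0$. For $\psi\in D(A^*)$, we have $\langle W\psi,A^*\psi\rangle=\langle\mathcal A\mathcal Q\psi,\psi\rangle\le0$. Hence $S^*$ is contractive in the seminorm defined by $W$. The first block constraint gives $\mathcal B\mathcal B^*\preceq\gamma^2W$. Since $\mathcal C\mathcal Q=CW$, testing the second on $(C^*v,-v)$ gives $CWC^*\preceq I$. Thus $h^\top=\mathcal B^*S^*C^*$ has a contractive realization of gain at most $\gamma$.

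*Step 2: a smooth storage function.* Fix $\gamma>\gamma_1>\gamma_0>\|h\|_q$ and $\delta>0$. Let $C_1=\int\varphi(\tau)CS(\tau)d\tau$, where $\varphi\in C_c^\infty(0,\infty)$ is a probability density. Since $C$ has finite rank, we can concentrate $\varphi$ near zero so that $\|C-C_1\|\le\delta$. Both $C_1A$ and $C_1A^2$ have bounded extensions. The function $h_1=C_1S\mathcal B$ is an average of left shifts of $h$. It therefore has a contractive realization with $\|B'\|\le1$ and $\|C'\|\le\gamma_0$.

Let $Y=H^1(\mathbb R_+;\mathbb R^{n_z})$, so that $|y(0)|\le\|y\|_Y$. With $M=(\gamma_1^2-\gamma_0^2)^{-1}$, define
$$N(y)=\inf\big\{\|\zeta\|^2+M\|y-C'U(\cdot)\zeta\|_Y^2:\ C'U(\cdot)\zeta\in Y\big\}.$$
This is the squared distance from $(0,\sqrt M\,y)$ to a linear subspace. Hence $N(y)=\langle y,Ry\rangle_Y$ for some $0\preceq R\preceq MI$. Replacing $\zeta$ by $U(t)\zeta$ shows that left shifts do not increase $N$. The Cauchy–Schwarz inequality gives $|y(0)|^2\le\gamma_1^2N(y)$, and the choice $\zeta=B'v$ gives $N(h_1v)\le|v|^2$.

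Define $O:X\to Y$ by $Ox=C_1S(\cdot)x$, and put $P=O^*RO$. The three properties of $N$ become
$$\langle Px,Ax\rangle\le0\ \ (x\in D(A)),\qquad C_1^*C_1\preceq\gamma_1^2P,\qquad \mathcal B^*P\mathcal B\preceq I.$$

*Step 3: polynomial kernels.* By exponential stability, $O$ and the extension of $OA$ are Hilbert–Schmidt. For an orthonormal basis $(e_i)$ of $Y$, put $\psi_i=O^*R^{1/2}e_i$. Then $\psi_i\in D(A^*)$, and
$$P=\sum_i\langle\cdot,\psi_i\rangle\psi_i,\qquad \sum_i\big(\|\psi_i\|^2+\|A^*\psi_i\|^2\big)<\infty.$$
Truncate the sum and approximate each remaining $\psi_i$ using Assumption 1(c). This produces $\tilde P\in\Pi_4$ with
$$\|\tilde P-P\|\le\delta,\qquad |\langle(\tilde P-P)x,Ax\rangle|\le\varepsilon\delta\|x\|^2\quad(x\in D(A)).$$
The operator $\mathcal Q_0=\tilde P+2\delta\mathcal P_0\in\Pi_4$ satisfies $\langle\mathcal Q_0x,Ax\rangle\le0$ and $\mathcal Q_0\succeq P+\delta I$. Since $|Cx|\le\gamma_1\langle Px,x\rangle^{1/2}+\delta\|x\|$, we get $C^*C\preceq(\gamma_1^2+\delta)\mathcal Q_0$. Also, $\mathcal B^*\mathcal Q_0\mathcal B\preceq\kappa I$ with $\kappa=1+3\delta\|\mathcal P_0\|\|\mathcal B\|^2$. For small $\delta$, we have $\kappa(\gamma_1^2+\delta)\le\gamma^2$, and then $\mathcal Q_0/\kappa$ solves (P1). ∎

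## IV. Conservatism for a Prescribed Spectrum

Having identified the value of the LPIs, we compare it with the peak. Throughout this section, $\theta<\pi/2$ is fixed and constants may depend on $\theta$.

**Definition 3.** Let $\Lambda$ be a finite nonempty multiset, closed under conjugation, in $\{\lambda\ne0:|\arg\lambda|\le\theta\}$. Let $\mathcal E(\Lambda)$ be the set of real matrix-valued $h$ such that $\hat h$ is strictly proper and $\hat h(s)\prod_{\lambda\in\Lambda}(s+\lambda)$ is a polynomial. The **octave sum** of $\Lambda$ is
$$\sigma(\Lambda)=\sum_{j\in\mathbb Z}\sqrt{n_j},\qquad n_j=\#\{\lambda\in\Lambda:2^j\le|\lambda|<2^{j+1}\}.$$

### A. Estimates on One Octave

The first lemma converts growth of $F$ across the imaginary axis into a bound on $a(r)$.

**Lemma 2.** *Let $h$ be continuous and integrable with $\|h\|_\infty\le1$, and let $r>0$.*

*(a) Suppose $F$ extends analytically to $\Gamma=\{r/2\le|s|\le3r,\ |\arg s|\le\pi/2+\alpha\}$ with $\|F\|\le Le^M$ there, where $0<\alpha<\pi/2$ and $M\ge0$. Then $a(r)\lesssim\sqrt{1+M}$, with a constant depending only on $\alpha$ and $L$.*

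*(b) Suppose $F$ extends analytically to $r/R\le|s|\le rR$ with $\|F\|\le L$ there, where $R\ge4$. Then $a(r)\lesssim L/R$.*

*Proof.* Rescale time so that $r=1$. For (a), choose $\delta=\delta(\alpha)>0$ so that, for $1\le|\omega|\le2$, the disc of radius $2\delta$ about $\delta+i\omega$ lies in $\Gamma$. Then
$$\hat h(i\omega)=\sum_{k\ge0}\frac{(-\delta)^k}{k!}\hat h^{(k)}(\delta+i\omega).$$
Let $N=\lceil2M\rceil+1$. By Cauchy's estimates, the terms with $k\ge N$ have total norm at most $4L2^{-N}e^M\le2L$. The other terms sum to the Fourier transform of $hp$, where
$$p(t)=e^{-\delta t}\sum_{k<N}\frac{(\delta t)^k}{k!},\qquad 0\le p\le1,\qquad\int_0^\infty p=N/\delta.$$
Plancherel's theorem gives $\int_{1\le|\omega|\le2}|u^*\hat h(i\omega)|^2d\omega\lesssim N/\delta+L^2$ for every unit vector $u$.

For (b), the $k$th Laurent coefficient of $F$ has norm at most $LR^{-|k|}$, and the constant term cancels in $K$. ∎

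The second lemma constructs a response that is large in $\|\cdot\|_q$ and localized in both time and frequency. Its first step estimates powers of a Blaschke factor, as is done in discrete time in [11] and [7, App. C]. Its second step moves the resulting function to arbitrary prescribed poles.

**Lemma 3.** *There exists $n_0=n_0(\theta)$ with the following property. If $\Lambda$ has $n\ge n_0$ elements, all satisfying $1\le|\lambda|<2$, then some scalar $u\in\mathcal E(\Lambda)$ satisfies*
$$|u(t)|\lesssim\min\Big\{\frac tn,\frac nt\Big\}^{1/4},\qquad|\hat u(i\omega)|\lesssim\sqrt n\min\Big\{|\omega|,\frac1{|\omega|}\Big\},\qquad\int_0^\infty u^2\gtrsim n.$$

*Proof.* Choose four elements of $\Lambda$ forming a multiset closed under conjugation, and let $\Lambda'$ consist of the others. Let $R(s)=s/\prod(s+\lambda)$, with the product over these four elements. Then
$$|R(i\omega)|\asymp|\omega|(1+|\omega|)^{-4},\qquad|R'(i\omega)|\lesssim(1+|\omega|)^{-4}.$$

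*Step 1: a repeated pole.* Let $\beta(s)=(1-s)/(1+s)$ and $\hat u_0=\sqrt k\,R\beta^k$, where $k\ge1$. Then
$$u_0(t)=\frac{\sqrt k}\pi\operatorname{Re}\int_0^\infty R(i\omega)e^{i\phi(\omega)}d\omega,\qquad\phi(\omega)=\omega t-2k\arctan\omega.$$
Here $\phi'=t-2k/(1+\omega^2)$ and $\phi''=4k\omega/(1+\omega^2)^2$. Split the integral into dyadic intervals $[x,2x]$. The second-derivative bound in (1) shows that each contributes $O(x^{1/2}(1+x)^{-2})$. Thus $|u_0|\lesssim1$.

For $t\ge4k$, we have $\phi'\ge t/2$, and the first-derivative bound gives $|u_0(t)|\lesssim\sqrt k/t$.

For $0<t\le k/4$, put $y=\sqrt{k/4t}\ge1$. On $[0,y]$, we have $|\phi'|\ge k/(1+\omega^2)$. Use the first-derivative bound when $2x\le y$ and the second-derivative bound otherwise. This gives
$$|u_0(t)|\lesssim k^{-1/2}\sum_x\frac{x}{(1+x)^2}+y^{-3/2}\lesssim k^{-1/2}+(t/k)^{3/4}.$$
Also $|u_0(t)|\lesssim\sqrt k\,t$, since $u_0(0)=0$ and $\omega R(i\omega)$ is integrable. Because $\min\{k^{-1/2},\sqrt k\,t\}\le(t/k)^{1/4}$, these estimates combine to give
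$$|u_0(t)|\lesssim\min\{t/k,k/t\}^{1/4}\qquad(t>0).\tag{3}$$

*Step 2: moving the poles.* Let $\Theta(s)=\prod_{\lambda\in\Lambda'}(\bar\lambda-s)/(\lambda+s)$. Let $G$ be the principal part of $\beta^k/\Theta$ at $-1$, and put $E=\Theta G$. The function
$$\beta^k-E=\Theta\,(\beta^k/\Theta-G)$$
is real rational and proper, and has no poles in the closed right half-plane. The last factor is analytic in the left half-plane. Hence $\hat u=\sqrt k\,R(\beta^k-E)$ defines an element $u\in\mathcal E(\Lambda)$.

On the circle $|s+1|=1/2$, we have $|\beta|\le5$. By compactness, each factor of $1/\Theta$ has modulus at most some $\rho=\rho(\theta)<1$ there. Cauchy's formula on this circle gives $|G|+|G'|\lesssim5^k\rho^n$ on the imaginary axis. On that axis $|\Theta|=1$ and $|\Theta'|\lesssim n$, so $|E|+|E'|\lesssim n5^k\rho^n$.

Choose $c>0$ with $5^c\rho<1$, and let $k=\lfloor cn\rfloor$. For large $n$, we get $|E|+|E'|\le1/(2k)$ on the imaginary axis. The error $u-u_0$ vanishes at zero. Fourier inversion, applied to this error, its derivative, and its product with $t$, gives
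$$|u(t)-u_0(t)|\lesssim k^{-1/2}\min\{t,1,1/t\}.$$
Thus (3) also holds for $u$. The other two claims follow from $|\hat u(i\omega)|\asymp\sqrt n\,|R(i\omega)|$ and Plancherel's theorem. ∎

### B. The Octave Law

**Theorem 2.** *For every $\Lambda$ as in Definition 3,*
$$\sup_{0\ne h\in\mathcal E(\Lambda)}\frac{\|h\|_q}{\|h\|_\infty}\asymp\sigma(\Lambda).$$
*The constants depend only on $\theta$. The upper bound holds for any numbers of inputs and outputs, and the lower bound already holds for scalar $h$.*

*Proof of the upper bound.* Let $\|h\|_\infty=1$. Then $\|F(s)\|\le|s|/\operatorname{Re}s\le\sqrt2$ for $|\arg s|\le\pi/4$. The map $w=(-s)^{2/3}$ takes the complement of this sector onto the right half-plane. It sends the pole $-\lambda$ to $w_\lambda=\lambda^{2/3}$.

Apply the maximum principle to the bounded analytic function $F\prod_\lambda(w-w_\lambda)/(w+\bar w_\lambda)$. Since $|w+\bar w_\lambda|^2=|w-w_\lambda|^2+4\operatorname{Re}w\operatorname{Re}w_\lambda$, we obtain
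$$\|F(s)\|\le\sqrt2\exp\Big(\sum_\lambda\frac{2|w||w_\lambda|}{|w-w_\lambda|^2}\Big).\tag{4}$$
Define the smoothed pole count
$$m(r)=\sum_\lambda\min\{r/|\lambda|,|\lambda|/r\}^{2/3}.$$
It satisfies $m(xr)\le\max\{x,1/x\}^{2/3}m(r)$.

Let $\alpha=(\pi/2-\theta)/2$. For $\pi/4<|\arg s|\le\pi/2+\alpha$, the arguments of $w$ and $w_\lambda$ differ by at least $2\alpha/3$. Hence $|w-w_\lambda|\gtrsim\max\{|w|,|w_\lambda|\}$, and the exponent in (4) is $O(m(|s|))$. Lemma 2(a) gives $a(r)\lesssim\sqrt{1+m(r)}$.

If $m(r)\le1/8$, put $R=(2m(r))^{-3/2}\ge8$. On the annulus $r/R\le|s|\le rR$, we have $m(|s|)\le1/2$. This annulus contains no poles, and $|w-w_\lambda|\ge\frac12\max\{|w|,|w_\lambda|\}$ there. The exponent in (4) is then at most $4$, so Lemma 2(b) gives $a(r)\lesssim m(r)^{3/2}$.

Thus $a(r)\lesssim\sqrt{m(r)}$ for all $r$. By Lemma 1(b),
$$\|h\|_q\lesssim\sum_j\sqrt{m(2^j)}\lesssim\sum_j\sum_i\sqrt{n_i}\,2^{-|i-j|/3}\lesssim\sigma(\Lambda).\qquad∎$$

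*Proof of the lower bound.* Let $J$ be the number of occupied octaves. Since $\sigma(\Lambda)\le\sqrt{n_0}\,J+\sum_{n_j\ge n_0}\sqrt{n_j}$, it suffices to treat these two terms separately.

*Octaves with many poles.* For each $j$ with $n_j\ge n_0$, apply Lemma 3 to the poles in that octave and rescale time. This gives $u_j\in\mathcal E(\Lambda)$. With $T_j=n_j2^{-j}$ and $g_j=2^jn_j^{-1/2}u_j$, we have
$$|u_j(t)|\lesssim\min\Big\{\frac t{T_j},\frac{T_j}t\Big\}^{1/4},\quad|\hat g_j(i\omega)|\lesssim\min\Big\{\frac{|\omega|}{2^j},\frac{2^j}{|\omega|}\Big\},\quad\int u_jg_j\gtrsim\sqrt{n_j}.$$
Group the indices by the value $i=\lfloor\log_2T_j\rfloor$, and keep only the largest index in each group. Within a group, $n_j\asymp2^{i+j}$. The retained indices therefore carry a fixed fraction of $\sum_{n_j\ge n_0}\sqrt{n_j}$.

For signs $\epsilon_j$, let $h=\sum\epsilon_ju_j$ and $g=\sum\epsilon_jg_j$, with sums over the retained indices. Their time scales lie in distinct octaves, and so do their frequency scales. Hence $\|h\|_\infty\lesssim1$ and $\sup|\hat g(i\omega)|\lesssim1$ for every choice of signs. The average of $\int hg$ over all choices is $\sum\int u_jg_j$. By Lemma 1(a), some choice gives $\|h\|_q\gtrsim\sum_{n_j\ge n_0}\sqrt{n_j}$.

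*The number of occupied octaves.* Choose one element $\lambda_k$ from every sixth occupied octave. This gives $L\ge J/6$ elements whose moduli $\rho_k$ satisfy $\rho_{k+1}\ge32\rho_k$. Put
$$h(t)=\sum_{k=1}^L(-1)^k\operatorname{Re}e^{-\lambda_kt},\qquad\hat\mu=\sum_{k=1}^L(-1)^kf_k,\qquad f_k(s)=\frac{\rho_ks}{(s+\rho_k)^2}.$$
The function $\operatorname{Re}e^{-\lambda_kt}$ differs from the indicator of $\{\rho_kt\le1\}$ by $O(\min\{\rho_kt,1/(\rho_kt)\})$. The alternating sum of the indicators has modulus at most one, so $\|h\|_\infty\lesssim1$.

For $\operatorname{Re}s\ge0$, we have $|f_k(s)|\le\min\{|s|/\rho_k,\rho_k/|s|\}$, so $\sup|\hat\mu(i\omega)|\lesssim1$. Finally, $f_k(\lambda_k)=\frac14\sec^2(\frac12\arg\lambda_k)\ge\frac14$. Therefore
$$\int h\,d\mu=\sum_k(-1)^k\operatorname{Re}\hat\mu(\lambda_k)\ge L\Big(\frac14-\frac2{31}\Big).$$
Lemma 1(a) gives $\|h\|_q\gtrsim J$. ∎

### C. Consequences for PDEs and Matrices

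For $N$ poles, the octave sum lies between $\sqrt N$ and $N$. Parabolic spectra lie at the lower end.

**Corollary 1.** *Let Assumption 1 hold. Suppose $A$ has eigenfunctions $\varphi_k$ with distinct real eigenvalues $-\lambda_k$, where $\lambda_k\asymp k^p$ and $p>0$. Over all bounded $C$ and all $\mathcal B$ with range in $\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$ and $h\ne0$,*
$$\sup\gamma_{\rm LPI}/\|h\|_\infty\asymp\sqrt N,$$
*with constants independent of $N$.*

*Proof.* Let $\Lambda=\{\lambda_1,\dots,\lambda_N\}$. All these responses lie in $\mathcal E(\Lambda)$. Every scalar element arises by taking $\mathcal B=\sum\varphi_k$ and prescribing the values $C\varphi_k$. We have $n_j\lesssim2^{j/p}$, and occupied octaves satisfy $2^j\lesssim N^p$. Thus $\sqrt N\le\sigma(\Lambda)\lesssim\sqrt N$. Apply Thms. 1 and 2. ∎

For a Hurwitz matrix $A$, let $K_{\rm quad}(A)$ be the infimum of $\sqrt{\operatorname{cond}P}$ over $P\succ0$ with $A^\top P+PA\preceq0$, as in [7].

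**Corollary 2.** *Let $\Lambda$ be as in Definition 3. Over real matrices $A$ with minimal polynomial $\prod_{\lambda\in\Lambda}(s+\lambda)$,*
$$\sup_A\frac{K_{\rm quad}(A)}{\sup_{t\ge0}\|e^{tA}\|}\asymp\sigma(\Lambda).$$

*Proof.* Each feasible $P$ gives a contractive realization of $e^{tA}$ with gain $\sqrt{\operatorname{cond}P}$. Conversely, given a contractive realization, define
$$V(x)=\min\{\|\zeta\|^2:C'U(t)\zeta=e^{tA}x\text{ for all }t\ge0\}.$$
This quadratic form is nonincreasing along trajectories and lies between $\|C'\|^{-2}|x|^2$ and $\|B'\|^2|x|^2$. Hence $K_{\rm quad}(A)=\|e^{(\cdot)A}\|_q$, and Thm. 2 gives the upper bound.

The ratio is always at least one, so for the lower bound we may assume that $\sigma(\Lambda)$ is large. Take a scalar $h$ from Thm. 2 and subtract $h(0)\operatorname{Re}e^{-\lambda t}$ for some $\lambda\in\Lambda$. The subtracted term has $\|\cdot\|_q$-norm $|h(0)|$, so the new $h$ still has ratio $\gtrsim\sigma(\Lambda)$. Since now $h(0)=0$, after scaling we can write $h=c^\top e^{tA_0}b$, where $A_0$ is the companion matrix and $b,c$ are orthonormal.

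Following [7, App. A], let $A=V_\ell A_0V_\ell^{-1}$ with $V_\ell=I+(\ell-1)cc^\top+(\ell^{-1}-1)bb^\top$. Then $c^\top e^{tA}b=\ell^2h(t)$, so $K_{\rm quad}(A)\ge\ell^2\|h\|_q$. As $\ell\to\infty$, we have $\ell^{-2}e^{tA}\to h(t)cb^\top$ uniformly in $t$, which proves the claim. ∎

## V. Conservatism for Polynomial Profiles

Next, we turn to the polynomial data used in the PIE framework. Consider the two equations on $[0,1]$ analyzed in [3]:
$$\partial_tx=\partial_\xi x+b(\xi)w,\qquad x(t,1)=0,\tag{5}$$
$$\partial_tx=\partial_\xi^2x+b(\xi)w,\qquad x(t,0)=\partial_\xi x(t,1)=0,\tag{6}$$
each with output $z=\int_0^1c(\xi)x(t,\xi)d\xi$.

Both satisfy Assumption 1. In (b), take $\mathcal P_0=1+\xi$ for (5) and $\mathcal P_0=I$ for (6). For (c), approximate the highest derivative in $L_2$ by polynomials and integrate using the adjoint boundary conditions.

**Theorem 3.** *For each of (5) and (6), and every $d\ge1$,*
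$$\sup\big\{\gamma_{\rm LPI}/\|h\|_\infty:\ b,c\text{ polynomials of degree at most }d,\ h\ne0\big\}\asymp\sqrt d.$$
*The constants are absolute, and the lower bound already holds with $c=1$.*

By Thm. 1, we may replace $\gamma_{\rm LPI}$ by $\|h\|_q$. In the upper bounds below, $\|h\|_\infty=1$ and $D=2d+1$.

*Proof for the transport equation.* For $t\le1$, the response $h(t)=\int_0^{1-t}c(\xi)b(\xi+t)d\xi$ is a polynomial of degree at most $D$. It vanishes for $t\ge1$. Let $g(t)=h(|t|)$, and let $\varrho(t)$ be the distance from $t$ to $\{-1,0,1\}$. Bernstein's inequality [12] gives $|h'(t)|\le D/\sqrt{t(1-t)}$ on $(0,1)$.

For $0<\tau\le1$, we have $\int_t^{t+\tau}\varrho^{-1/2}\lesssim\tau\varrho(t)^{-1/2}$, as is seen by separating the cases $\varrho(t)\ge2\tau$ and $\varrho(t)<2\tau$. Hence
$$|g(t+\tau)-g(t)|\lesssim\min\{1,\tau D\varrho(t)^{-1/2}\}.$$
Square and integrate over $[-2,1]$, which contains the support. Plancherel's theorem with $\tau=1/r$ gives
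$$a(r)^2\lesssim D^2r^{-1}\big(1+\log(r/D)\big)\qquad(r\ge D).$$
Also $a(r)^2\lesssim r$ for all $r$, since $\int g^2\le2$. Lemma 1(b) now gives $\|h\|_q\lesssim\sqrt D$.

For the lower bound, let $T_d(t)=\cos(d\arccos t)$. The response equal to $(1-t)T_d(t)$ on $[0,1]$ is produced by $c=1$ and $b=-h'$, which has degree $d$. Its peak is at most one. Let $d\mu=T_d(t)dt$ on $[1/2,3/4]$. The phases $-\omega t\pm d\arccos t$ have second derivatives of modulus at least $d/2$ there. Thus (1) gives $\sup|\hat\mu(i\omega)|\lesssim d^{-1/2}$. Since $\int h\,d\mu\ge\frac14\int_{1/2}^{3/4}T_d^2\gtrsim1$, Lemma 1(a) gives $\|h\|_q\gtrsim\sqrt d$. ∎

*Proof for the heat equation.* Write $s=q^2$ and $x_p=\sum_{j\ge0}b^{(2j)}s^{-j-1}$. Solving the resolvent equation gives $\hat h(s)=\int_0^1cx$, where
$$x=x_p-x_p(0)\frac{\cosh(q(1-\xi))}{\cosh q}-x_p'(1)\frac{\sinh(q\xi)}{q\cosh q}.$$
Integration by parts shows that
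$$\Phi(q):=2\cosh q\;F(q^2)=p_+(1/q)e^q+p_0(1/q)+p_-(1/q)e^{-q},\tag{7}$$
where the three polynomials have degree at most $D$. The poles of $\hat h$ are simple and lie among the points $-\nu_k^2$, where $\nu_k=(k-\frac12)\pi$. Hence $\Phi$ is even, entire and of exponential type.

*Step 1: low frequencies.* For $|\arg q|\le\pi/8$, we have $|F(q^2)|\le\sqrt2$, so $|\Phi(q)|\le3e^{|q|}$. Since $\sin(\pi/8)>1/3$, the function $\Phi(q)e^{3iq}$ is bounded by $3$ on the rays $\arg q=\pi/8$ and $\arg q=7\pi/8$. The Phragmén–Lindelöf principle between these rays, together with evenness, gives
$$|\Phi(q)|\le3e^{3|q|}\qquad(q\in\mathbb C).\tag{8}$$
Now $|\cosh q|\gtrsim1$ when $|q|\le1$ or $|\arg q|\le3\pi/8$. Schwarz's lemma and Lemma 2(a), respectively, give
$$a(r)\lesssim r\quad(r\le1/2),\qquad a(r)\lesssim r^{1/4}\quad(r\ge1/2).\tag{9}$$

*Step 2: the polynomials in (7).* For $q_0\in\{0,2\pi i/3,4\pi i/3\}$, consider
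$$W(q)=q^D\big[p_+(1/q)e^{q_0}+p_0(1/q)+p_-(1/q)e^{-q_0}\big].$$
This polynomial has degree at most $D$. It agrees with $q^D\Phi(q)$ at the nodes $q_0+2\pi il$, $0\le l\le D$. By (8), its values there are at most $(C_0D)^D$ in modulus, for an absolute constant $C_0$. On $|q|=D$, the moduli of the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^D\frac{(3D)^D}{l!(D-l)!}\le(6e)^D.$$
The three choices of $q_0$ determine $p_+,p_0,p_-$ through a fixed invertible matrix. By the maximum principle, there is therefore an absolute $C_1\ge1$ such that
$$|p_+(y)|,\ |p_0(y)|,\ |p_-(y)|\le e^{C_1D}\qquad(|y|\le1/D).$$

*Step 3: high frequencies.* Put $q_*=12C_1D$. If $|q|\ge q_*$ and $|\arg q|\le3\pi/8$, then $\operatorname{Re}q\ge|q|/3$, and (7) gives
$$|F(q^2)-p_+(1/q)|\lesssim e^{C_1D-|q|/3}\le e^{-|q|/4}.\tag{10}$$
Since $|F|\le1$ on the positive real axis, $|p_+|\lesssim1$ on $[0,1/q_*]$. By the Bernstein–Walsh inequality, a polynomial of degree at most $D$ bounded by one on $[0,1]$ is bounded by $e^{2D\sqrt{|y|}}$ at each $y\in\mathbb C$. Hence
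$$|p_+(y)|\lesssim\exp\big(2D\sqrt{q_*|y|}\big).\tag{11}$$
For $r\ge2q_*^2$, Lemma 2(a) thus applies with $M\lesssim D^{3/2}r^{-1/4}$, and
$$a(r)\lesssim D^{3/4}r^{-1/8}\qquad(2q_*^2\le r\le2q_*^2D^4).\tag{12}$$
By (11) and Schwarz's lemma, $|p_+(y)-p_+(0)|\lesssim D^3|y|$ for $|y|\le1/(q_*D^2)$. The constant $p_+(0)$ cancels in $K$, so (10) gives
$$a(r)\lesssim D^3r^{-1/2}\qquad(r\ge2q_*^2D^4).\tag{13}$$
Sum (9) over dyadic $r\le2q_*^2$, and sum (12) and (13) over their ranges. Each sum is $O(\sqrt D)$. Lemma 1(b) gives the upper bound.

*Step 4: the lower bound.* Since the ratio is at least one, we may assume that $d$ is large. Let $N=\lfloor d/25\rfloor$. By Thm. 2, there exists $h_0=\sum_{k\le N}\alpha_ke^{-\nu_k^2t}$ with $\|h_0\|_\infty=1$ and $\|h_0\|_q\gtrsim\sqrt N$. This is the response for $c=1$ and
$$b_0(\xi)=\sum_{k\le N}\alpha_k\nu_k\sin(\nu_k\xi).$$
The function $\Phi$ associated with $h_0$ is also even, entire and of exponential type, so it satisfies (8). Evaluating at $i\nu_k$ gives $|\alpha_k|\nu_k=|\Phi(i\nu_k)|\le3e^{3\pi N}$.

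Let $b$ be the Taylor polynomial of $b_0$ of degree $d$. On $[0,1]$,
$$|b-b_0|\le3Ne^{3\pi N}\Big(\frac{e\pi N}{d+1}\Big)^{d+1}\le3Ne^{(3\pi-25)N}.$$
This tends to zero as $d\to\infty$. By (2), the response $h$ to $b$ satisfies $\|h-h_0\|_\infty\le\|h-h_0\|_q\to0$. Hence $\|h\|_q/\|h\|_\infty\gtrsim\sqrt d$. ∎

## VI. Examples

In this section, we apply the results to the two analysis examples of [3], both of which have $c=1$.

**Example 1 (Transport Equation).** Take $b=\xi-\xi^2$ in (5). Then $h(t)=(1-3t^2+2t^3)/6$ on $[0,1]$, and $\|h\|_\infty=1/6$. Its transform satisfies
$$6F(s)=1-\frac6{s^2}+\frac{12}{s^3}-e^{-s}\Big(\frac6{s^2}+\frac{12}{s^3}\Big).$$
Let $p=0.4+7.4i$ and $d\mu=\delta_0-\frac8{37}\operatorname{Im}(pe^{-pt})\,dt$. Then
$$\hat\mu(s)=\frac{(s-p)(s-\bar p)}{(s+p)(s+\bar p)},$$
which has modulus one on the imaginary axis. Direct evaluation gives $\operatorname{Im}6F(p)=-0.03251\ldots$. By Thm. 1 and Lemma 1(a),
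$$\gamma_{\rm LPI}\ge\int h\,d\mu=\frac16-\frac8{37}\operatorname{Im}F(p)>0.1678.$$
The primal value $0.1684$ in [3] exceeds this lower bound by less than $0.4\%$. Most of its gap to $1/6$ therefore persists at every degree. The reported dual value $0.1667$ is a true upper bound on the norm, but it cannot come from an exactly feasible solution of any of the four LPIs.

**Example 2 (Heat Equation).** Take $b=\xi$ in (6). Then
$$\hat h(s)=\frac1{2s}-\frac{1-\operatorname{sech}\sqrt s}{s^2},\qquad K(\omega)=\frac{2\big(1-\operatorname{Re}\operatorname{sech}\sqrt{i\omega}\big)}{\omega^2}.$$
For real $x$, we have $|\cosh(x\pm ix)|^2=\sinh^2x+\cos^2x\ge1$. Thus $K$ is nonnegative and integrable. Lemma 1(b) gives $\|h\|_q\le\frac1{2\pi}\int K=h(0)=1/2$. Hence $\gamma_{\rm LPI}=\|h\|_\infty=1/2$, which explains the agreement observed in [3].

This example also shows that (P1) and (D1) are not equivalent. The constraints (D1) imply $\mathcal B\mathcal B^*\preceq\gamma^2\|\mathcal Q\|\mathcal T\mathcal T^*$. By Douglas's range inclusion lemma [13], this forces $b\in\operatorname{ran}\mathcal T=D(A)$. Since $b'(1)\ne0$, (D1) is infeasible for every $\gamma$, whereas (P1) is feasible for every $\gamma>1/2$.

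## VII. Conclusion

Under Assumption 1, the I2P LPIs compute the contractive realization norm of the impulse response. For prescribed poles in a fixed sector, the worst ratio of this norm to the peak is comparable to the octave sum. For the heat and transport equations with profiles of degree at most $d$, it is comparable to $\sqrt d$. Thus, even for these two fixed equations, no certificate degree gives a constant-factor guarantee over all polynomial profiles. Boundary measurements, general pole sets outside a fixed sector, and the loss incurred in controller synthesis are not covered by these results.

## References

[1] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[2] H. Tokunaga, T. Iwasaki, and S. Hara, "Analysis and synthesis of the robust impulse-to-peak performance," *Automatica*, vol. 34, no. 11, pp. 1473–1477, 1998.

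[3] T. Thomas, S. Shivakumar, and J. Mohammadpour Velni, "Impulse-to-peak-output norm optimal state-feedback control of linear PDEs," arXiv:2604.03399.

[4] S. Shivakumar, A. Das, S. Weiland, and M. Peet, "Extension of the partial integral equation representation to GPDE input-output systems," *IEEE Trans. Automatic Control*, vol. 70, no. 5, pp. 3240–3255.

[5] D. Braghini, T. Thomas, S. Shivakumar, J. M. Velni, and M. M. Peet, "Dual representations and proxy characterization of $H_2$ norm for partial integral equations," arXiv:2610.21355.

[6] M. Abate, C. Klett, S. Coogan, and E. Feron, "Performance analysis and non-quadratic Lyapunov functions for linear time-varying systems," arXiv:2009.00727.

[7] X. Li and B. Zhou, "Sharp similarity bounds for transient peaks of matrix powers and exponentials," arXiv:2612.44172.

[8] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

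[9] V. I. Paulsen, "Every completely polynomially bounded operator is similar to a contraction," *J. Functional Analysis*, vol. 55, pp. 1–17, 1984.

[10] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.

[11] O. Szehr and R. Zarouf, "$l_p$-norms of Fourier coefficients of powers of a Blaschke factor," *J. Analyse Mathématique*, vol. 140, 2020.

[12] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[13] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, pp. 413–415, 1966.
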